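# The number of copies at which LOCC becomes optimal for estimating a gapped, nearly flat spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, local operations and classical communication (LOCC) asymptotically attain the quantum Cramér–Rao bound for the spectrum of a density matrix. This paper determines how many copies that takes, in the minimax sense and in large dimension $d$, for states whose eigenvalues are at most $2/d$ and at least $\Delta\le 1/(4d^2)$ apart. Collective measurements attain the bound once $N\gg 1/(d\Delta^2)$. From there on, every separable measurement misses it by an unbounded factor as long as $N\ll1/\Delta^2$, while a three-stage LOCC strategy attains it when $N\gg 1/\Delta^2$. For strategies that report frequencies in an estimated eigenbasis, as in Ballester's scheme, the threshold is $d/\Delta^2$. For gaps of the largest possible order, $\Delta\asymp d^{-2}$, the three scales are $d^3$, $d^4$ and $d^5$.

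## 1. Introduction

Ballester (2005) showed that the eigenvalues of an unknown state $\rho$ can be estimated optimally without collective measurements. A vanishing fraction of the $N$ copies is used to estimate the eigenbasis, the rest are measured in that basis, and the frequencies are reported. For fixed $\rho$ and $N\to\infty$ this attains the quantum Cramér–Rao bound (QCRB). The qubit case is due to Bagan et al. (2005). Ballester's error estimate involves the dimension $d$ and the eigenvalue gap $\Delta$, and is informative only for $N\gg d^{10}/\Delta^2$. This leaves open whether LOCC becomes optimal as early as collective measurements do.

Later work gives two kinds of results.

- **Sharp constants in fixed dimension.** Lahiry (2026) proves that the collective estimator of Keyl and Werner (2001) is asymptotically minimax on compact sets of positive, nondegenerate spectra.
- **Orders of magnitude for unrestricted spectra.** The Keyl–Werner estimator has mean square error (MSE) at most $d/N$ (O'Donnell and Wright 2016). Constant accuracy in total variation requires $d^{2-o(1)}$ copies (Fanizza, O'Donnell and Wadhwa 2026), and $o(d^3)$ single-copy measurements suffice (Pelecanos et al. 2026).

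Neither kind locates the sample size at which LOCC reaches the QCRB. Here it is found, with no logarithmic loss, for states with $\|\rho\|\le2/d$ and all gaps at least $\Delta\le1/(4d^2)$. As $d\to\infty$ with $N\gg1/(d\Delta^2)$, the ratio of the minimax MSE to the QCRB behaves as follows.

| Strategies | Ratio tends to $\infty$ if | Ratio tends to $1$ if |
|---|---|---|
| collective | | $N\gg 1/(d\Delta^2)$ |
| LOCC, or all separable | $N\ll 1/\Delta^2$ | $N\gg 1/\Delta^2$ |
| frequencies in a separably estimated basis | $N\ll d/\Delta^2$ | $N\gg d/\Delta^2$ |

The middle row is the main result. The best scheme of Ballester's form can be improved by a factor of order $d$ in the number of copies, and by no more without entangled measurements. Collective measurements gain another factor $d$.

Section 2 fixes the setting. Section 3 describes the new strategy and states the results, and section 4 computes its conditional MSE. Section 5 explains the three scales informally. The proofs are in section 6 and the appendices.

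## 2. Preliminaries

Throughout, $d\ge4$ and $0<\Delta\le1/(4d^2)$. Since no spectrum has all its gaps larger than $2/(d(d-1))$, the restriction on $\Delta$ costs only a constant. Write $\rho=\sum_kp_k\Pi_k$ with $\Pi_k=|e_k\rangle\langle e_k|$, and put
$$
\mathcal S=\{\rho:\ p_1\le 2/d,\ \ p_k-p_{k+1}\ge\Delta\text{ for all }k<d\},\qquad \nu=N\Delta^2 .
$$
The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$. The constants $c,C>0$, and those hidden in $\lesssim$, are absolute.

A *strategy* is a measurement on $\rho^{\otimes N}$ with finitely many outcomes, together with an estimator $\hat p$. It may depend on $d,\Delta,N$. Its MSE is $R(\rho)=\mathbb E|\hat p-p|^2$. The QCRB for this quantity is $Q(p)/N$, where
$$Q(p)=1-|p|^2\in[1-2/d,\,1].$$

A measurement is *separable* if each element is a sum of tensor products of positive operators on the individual copies. This includes LOCC with any number of rounds, even when copies are revisited. A *frequency strategy* uses a separable measurement on $N_1<N$ copies to choose an ordered orthonormal basis $(\psi_k)$. It measures the other copies in that basis and takes $\hat p_k$ to be the relative frequency of outcome $k$.

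Separability enters the proofs through one inequality. After refining the measurement, each outcome has probability $L(\rho)\propto\prod_{t}\langle a_t|\rho|a_t\rangle$ for some unit vectors $a_t$. For $\rho\ge1/(2d)$ and traceless Hermitian $X$, directional derivatives therefore satisfy
$$
-\partial_X^2\log L\le4d^2\sum_t\langle a_t|X|a_t\rangle^2,\qquad 
\mathbb E(\partial_X\log L)^2=-\mathbb E\,\partial_X^2\log L. \tag{1}
$$
The second relation holds because the probabilities sum to one.

Hilbert's inequality will be used in the form of Montgomery and Vaughan (1974): if the real numbers $p_k$ are at least $\Delta$ apart, then for every vector $b$
$$
\sum_k\Big|\sum_{l\ne k}\frac{b_l}{p_k-p_l}\Big|^2\le\frac{\pi^2}{\Delta^2}|b|^2. \tag{2}
$$

The lower bounds use spectra near
$$p_k^\circ=\frac1d+3\Delta\Big(\frac{d+1}2-k\Big).$$
Any number within $2\Delta$ of some $p_k^\circ$ lies in $[1/(2d),2/d]$. They also use the density $\omega(z)=\Delta^{-1}\cos^2(\pi z/2\Delta)$ on $[-\Delta,\Delta]$, whose Fisher information is $\pi^2/\Delta^2$.

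## 3. Estimation strategy

The strategy has two ingredients. The first is a measurement that is most accurate for matrix entries near the diagonal. Put
$$
f(t)=\Big(\frac{\sqrt d}{t}+\Big(\frac dt\Big)^{1/3}\Big)^{-1},\qquad v(k)=f(1+k^2/d).
$$
Then
$$
\frac1{2\sqrt d}\le v(k)\le\frac2{\sqrt d}+2\Big(\frac{|k|}d\Big)^{2/3},\qquad \sum_{k=1}^d\frac1{v(k)}\le\Big(\frac\pi2+3\Big)d. \tag{3}
$$
Let $w_{lm}=1/(20d\,v(l-m))$ for $l\ne m$, and $w_{ll}=1-\sum_{m\ne l}w_{lm}\ge1/2$. For an orthonormal basis $\varphi=(\varphi_l)$, the measurement $M(\varphi)$ has elements
$$
w_{ll}|\varphi_l\rangle\langle\varphi_l|,\qquad 
\tfrac14w_{lm}|\varphi_l+\tau\varphi_m\rangle\langle\varphi_l+\tau\varphi_m|\quad(l<m,\ \tau^4=1).
$$
Its outcome is recorded, respectively, as the matrix
$$
Y=\frac{|\varphi_l\rangle\langle\varphi_l|}{w_{ll}}\qquad\text{or}\qquad Y=\frac{\bar\tau|\varphi_l\rangle\langle\varphi_m|+\tau|\varphi_m\rangle\langle\varphi_l|}{w_{lm}}.
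$$
Summing over $\tau$ and using $\langle\varphi_l|\rho|\varphi_l\rangle\le2/d$ gives, for every complex matrix $B$,
$$
\mathbb EY=\rho,\qquad\|Y\|\lesssim d,\qquad 
\mathbb E|\operatorname{tr}BY|^2\lesssim|B|_v^2:=\sum_{l,m}v(l-m)|\langle\varphi_l|B|\varphi_m\rangle|^2. \tag{4}
$$

The second ingredient is a set of complex weights $\alpha_1,\dots,\alpha_n$, defined by $\prod_t(1+\alpha_tz)=\sum_{k\le n}z^k/k!$. They satisfy
$$
\sum_t\alpha_t=1,\qquad\sum_t\alpha_t^k=0\quad(2\le k\le n),\qquad|\alpha_t|\le4/n. \tag{5}
$$
The identities follow by taking logarithms. For the inequality, if $|z|\le n/4$ then $\sum_{k>n}|z|^k/k!\le(e/4)^n<|e^z|$, so the polynomial has no zero in that disc.

These zeros are classical (Szegő 1924). The use of complex noise to cancel the bias of analytic functions appears in Stefanski (1989). Chen, Cheng and Fan (2021) observed that non-Hermitian noise reduces the bias of eigenvalues.

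The strategy, with a parameter $n<N/4$, is as follows.

1. Measure $n$ copies with $M$ in any fixed basis, and let $\sigma_0$ be the mean outcome. Let $s_1\ge\dots\ge s_d$ and $\varphi$ be its eigenvalues and eigenbasis. From now on $|\cdot|_v$ refers to this basis.
2. Measure three groups of $n$ copies with $M(\varphi)$. Let $\sigma$ be the mean outcome of the first group, and form $\sigma'=\sum_t\alpha_tY'_t$ and $\sigma''=\sum_t\alpha_tY_t''$ from the other two. Let $y_j',y_j''$ be right eigenvectors of $\sigma',\sigma''$, ordered by decreasing real part of the eigenvalue. Put
$$B_j=\frac{|y_j'\rangle\langle y_j''|}{\langle y_j''|y_j'\rangle},$$
or $B_j=0$ if this is not well defined. Choose an orthonormal basis $(\psi_j)$, with projectors $\Psi_j$, that minimizes $\sum_j|B_j-\Psi_j|_v^2$.
3. Measure the remaining copies in the basis $(\psi_j)$, obtaining relative frequencies $\hat q_j$. Put
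$$\tilde p_j=\hat q_j+\operatorname{Re}\operatorname{tr}\sigma(B_j-\Psi_j).$$
Let $\hat p_j$ be the point of $[s_j-\sqrt d\Delta,\ s_j+\sqrt d\Delta]$ nearest to $\tilde p_j$.

**Theorem 1.**

(i) For every $N$, every strategy with a separable measurement satisfies
$$\sup_{\rho\in\mathcal S}NR(\rho)\ge c\min\{d\nu,\ 1/\nu\}.$$

(ii) If $\nu\ge C$, the LOCC strategy above with $n=\lceil N\nu^{-1/3}\rceil$ satisfies
$$NR(\rho)\le Q(p)+C\nu^{-1/3}\qquad\text{for all }\rho\in\mathcal S.$$

**Theorem 2.**

(i) For every frequency strategy there is a state with spectrum $p^\circ$ such that
$$R(\rho)\ge\frac{Q(p^\circ)}N+c\min\Big\{d^3\Delta^2,\ \frac d{N_1^2\Delta^2}\Big\}.$$

(ii) If $\nu\ge Cd$, some LOCC frequency strategy satisfies $NR(\rho)\le Q(p)+C(d/\nu)^{1/3}$ for all $\rho\in\mathcal S$.

The next statement provides the collective benchmark. It is proved in Appendix B.

**Proposition 3.** On $\mathcal S$ the Keyl–Werner estimator satisfies
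$$\sqrt{NR(\rho)}\le\sqrt{Q(p)}+2\pi\sqrt{2/(d\nu)}.$$
Every strategy satisfies $\sup_{\mathcal S}NR\ge1-C/d-C/(d\nu)$.

Together these statements give the table in the introduction. At $\nu\asymp d^{-1/2}$, the minimax MSE of separable measurements exceeds that of collective ones by a factor of order at least $\sqrt d$.

Theorem 2(i) also bears on Ballester's choice $N_1=N^\mu$ with $\mu>1/2$, whose necessity he argued heuristically. For fixed $d,\Delta$ and $\mu\le1/2$, no frequency strategy attains the QCRB uniformly in the eigenbasis.

## 4. The MSE in the three-stage scheme

Let $q_j=\operatorname{tr}\rho\Psi_j$. Then
$$
\tilde p_j-p_j=(\hat q_j-q_j)+\operatorname{Re}\operatorname{tr}(\sigma-\rho)(B_j-\Psi_j)+\operatorname{Re}(\operatorname{tr}\rho B_j-p_j).
$$
Given $\sigma_0,\sigma',\sigma''$, the first two terms are independent and centred, and the third is constant. Define
$$
\mathcal E_1=\sum_j|B_j-\Pi_j|_v^2,\qquad \mathcal E_2=\sum_j|\operatorname{tr}\rho B_j-p_j|^2.
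$$
The true eigenbasis competes in the minimization of step 2. Hence $\sum_j|B_j-\Psi_j|_v^2\le\mathcal E_1$ and $\sum_j|\Psi_j-\Pi_j|_v^2\le4\mathcal E_1$. Since $q_j\ge p_j\operatorname{tr}\Psi_j\Pi_j$, (3) gives
$$
|p|^2-|q|^2\le2\sum_jp_j(p_j-q_j)\le\sum_jp_j^2\|\Psi_j-\Pi_j\|_2^2\lesssim\mathcal E_1.
$$
The total conditional variance of $\hat q$ is $(1-|q|^2)/(N-4n)$. With (4), this yields
$$
\mathbb E\big[|\tilde p-p|^2\,\big|\,\sigma_0,\sigma',\sigma''\big]\le\frac{Q(p)+C\mathcal E_1}{N-4n}+\frac{C\mathcal E_1}n+\mathcal E_2. \tag{6}
$$

## 5. Heuristic argument

This section is not used in the proofs. In an approximate eigenbasis,
$$p_j\approx\rho_{jj}+\sum_{l\ne j}\frac{|\rho_{jl}|^2}{p_j-p_l}.$$
Single-copy measurements cannot be optimal for all entries at once (Gill and Massar 2000), and they leave a typical $|\rho_{jl}|^2$ of order $1/N$. For an evenly spaced spectrum most denominators are of order $d\Delta$. The sum then has size $1/(N\Delta)$ and fluctuations of size $1/(\sqrt dN\Delta)$.

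The QCRB allows an error of order $(dN)^{-1/2}$ in each eigenvalue. A frequency strategy ignores the sum, so it needs $N\gg d/\Delta^2$. A better strategy can remove the mean of the sum but not its fluctuations, so it needs $N\gg1/\Delta^2$. Collective measurements leave $|\rho_{jl}|^2$ of order $1/(dN)$, and the whole sum is negligible once $N\gg1/(d\Delta^2)$.

## 6. Rigorous argument

### 6.1. An intermediate result

Put $\eta=1/(n\Delta^2)$. The error of $\sigma'$ in operator norm can be much larger than the gap, so the usual perturbation bounds do not apply. The following lemma replaces them.

**Lemma 4.** There is an absolute $\eta_0>0$ such that the following hold for $\eta\le\eta_0$ and $\rho\in\mathcal S$.

(i) There is an event $\mathcal G$, determined by $\sigma_0,\sigma',\sigma''$, on which $\|\sigma_0-\rho\|\le\sqrt d\Delta$, and
$$
\mathbb E[\mathcal E_1;\mathcal G]\lesssim\eta,\qquad\mathbb E[\mathcal E_2;\mathcal G]\lesssim\frac\eta n,\qquad 
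d\,\mathbb E\big[(\sqrt d\Delta+\|\sigma_0-\rho\|)^2;\mathcal G^c\big]\lesssim\frac\eta n.
$$

(ii) If $(\psi_j)$ is instead taken to be the ordered eigenbasis of $\sigma$, then $\mathbb E|q-p|^2\lesssim d\eta/n$.

Appendix A contains the proof.

### 6.2. Proof of the upper bounds

*Proof of Theorem 1(ii).* By Weyl's inequality $|s_j-p_j|\le\|\sigma_0-\rho\|$. On $\mathcal G$ the interval in step 3 therefore contains $p_j$, so $|\hat p-p|\le|\tilde p-p|$. In all cases $|\hat p_j-p_j|\le\sqrt d\Delta+\|\sigma_0-\rho\|$. Now (6) and Lemma 4(i) give
$$R(\rho)\le\frac{Q(p)+C\eta}{N-4n}+\frac{C\eta}n.$$
The stated $n$ has $\eta\le\nu^{-2/3}$ and $n/N\asymp\nu^{-1/3}$, which proves the claim. $\Box$

*Proof of Theorem 2(ii).* Use $2n$ copies to obtain $\sigma_0$ and $\sigma$, and measure the rest in the eigenbasis of $\sigma$. Every frequency strategy has
$$R(\rho)=\frac{\mathbb E(1-|q|^2)}{N-N_1}+\mathbb E|q-p|^2. \tag{7}$$
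By Lemma 4(ii), $\mathbb E(|p|^2-|q|^2)\le2\mathbb E|q-p|\lesssim\sqrt d\Delta\eta\le\eta$. Hence $R\le(Q+C\eta)/(N-2n)+Cd\eta/n$. Take $n=\lceil N(d/\nu)^{1/3}\rceil$. $\Box$

### 6.3. Proof of the lower bounds

Both proofs integrate by parts, as in the van Trees inequality (Gill and Levit 1995). For Theorem 1, all of $\rho$ is revealed except the off-diagonal part of one row, in a slightly tilted basis. The derivative is then taken along a dilation of that row, restricted to the directions in which the observed outcome carries little information.

*Proof of Theorem 1(i).*

**Step 1: the prior.** Let $m=\lfloor d/4\rfloor$, $I=\{1,\dots,m\}$ and $F=\{d-m+1,\dots,d\}$. Put $p=p^\circ+z$. The $z_k$ with $k\in I\cup F$ are independent with density $\omega$. The other $z_k$ share the common value that makes $\sum_kz_k=0$. Then $|z_k|\le\Delta$ for all $k$. Choose the eigenbasis from the Haar measure. Always $\rho\in\mathcal S$, $\rho\ge1/(2d)$, and
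$$d\Delta\le p_i-p_l\le3d\Delta\qquad(i\in I,\ l\in F).$$
Set $\beta=\kappa\max\{Nd\Delta,\ \sqrt m/\Delta\}$, where $\kappa\ge1$ is a large absolute constant. It suffices to show that
$$\mathbb E(\hat p_i-p_i)^2\gtrsim m/\beta^2\quad\text{for at least half of the }i\in I, \tag{8}$$
because summing gives $\sup R\gtrsim\min\{1/(N^2\Delta^2),\,d\Delta^2\}$.

**Step 2: side information.** Fix $i\in I$ and condition on $p_k,\Pi_k$ for $k\notin\{i\}\cup F$. Let $H$ be the restriction of $\rho$ to the remaining $(m+1)$-dimensional space $\mathcal K$. By Weyl's integration formula, its Lebesgue density among Hermitian operators of the given trace is proportional to $\prod_k\omega(z_k)\prod_{k<l}(p_k-p_l)^{-2}$, with indices in $\{i\}\cup F$.

Given $\rho$, and independently of the measurement, draw independent circular complex Gaussians $\zeta_l$, $l\in F$, with
$$\mathbb E|\zeta_l|^2=\frac1{\beta(p_i-p_l)}.$$
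The event $|\zeta|\ge1$ has probability at most $m/(\beta d\Delta)\le1/\kappa$. All expectations in the rest of this proof are restricted to $|\zeta|<1$, without renormalization. This can only decrease the left side of (8).

Let $u$ be $\sqrt{1-|\zeta|^2}\,e_i+\sum_l\zeta_le_l$, multiplied by a uniform random phase. The uniform measure on the sphere of $\mathbb C^{m+1}$ projects to the uniform measure on the ball of $\mathbb C^m$. So, given $H$, the density of $u$ on the sphere is a constant independent of $H$ times
$$\prod_{l\in F}(p_i-p_l)\,\exp\big(-\beta(p_i-\langle u|H|u\rangle)\big).$$

Condition also on $u$, on $\langle u|H|u\rangle$, on the compression of $H$ to $\mathcal K\cap u^\perp$, and on the measurement outcome. Then $\rho$ is a known operator plus $|u\rangle\langle x|+|x\rangle\langle u|$, where $x\in\mathcal K\cap u^\perp\cong\mathbb C^m$. The conditional density of $x$ is $\Lambda\propto g\,e^{-U}$, where
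$$
U=\beta p_i-\log L,\qquad 
g=\prod_{k\in\{i\}\cup F}\omega(z_k)\prod_{l\in F}(p_i-p_l)^{-1}\prod_{l<l'\text{ in }F}(p_l-p_{l'})^{-2}.
$$
This density is $C^1$ with compact support, and the eigenvalues are smooth functions of $x$ near that support. Furthermore,
$$
|x|^2\le|(H-p_i)u|^2\le3d\Delta\sum_l(p_i-p_l)|\zeta_l|^2,\qquad\text{so}\qquad\mathbb E|x|^2\le\frac{3d\Delta m}\beta. \tag{9}
$$

**Step 3: the poorly measured directions.** Let $K$ be the compression to $\mathcal K\cap u^\perp$ of
$$16d^2\sum_t|\langle a_t|u\rangle|^2\,|a_t\rangle\langle a_t|.$$
By (1), derivatives with respect to $x$ satisfy
$$-\partial_y^2\log L\le\langle y|K|y\rangle,\qquad\mathbb E|\nabla_x\log L|^2\le2\,\mathbb E\operatorname{tr}K. \tag{10}$$
The second bound is obtained by first conditioning on $\rho$ and $u$.

Phase invariance of $\zeta$ gives $\mathbb E[\,|u\rangle\langle u|\mid\rho]\le\Pi_i+1/d$. The sum of $\mathbb E\operatorname{tr}K$ over $i\in I$ is therefore at most $32d^2N$. So at least half of the indices have $\mathbb E\operatorname{tr}K\lesssim dN$. Fix such an $i$.

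Let $W$ be the span of the eigenvectors of $K$ with eigenvalue at most $\beta/(d\Delta)$, and let $r$ be its real dimension. Then $2m\ge r\ge2m-2d\Delta\operatorname{tr}K/\beta$. Hence $\mathbb Er\ge m$ for large $\kappa$.

Let $y(x)$ be the orthogonal projection of $x$ onto $W$, and let $D$ denote differentiation along this vector field. The conditioning fixes $W$, and the field has divergence $r$. With $S=r+D\log\Lambda$, integration by parts gives
$$\mathbb E[hS]=-\mathbb E[Dh] \tag{11}$$
for $C^1$ functions $h$ of $x$, which may also depend on the conditioning. In particular $\mathbb ES=0$. Write $S=S_1+S_2$, with $S_1=r-DU$ and $S_2=D\log g$.

**Step 4: the prior term.** Put $g_k=\partial\log g/\partial p_k$. The Fisher information of $\omega$ and (2) give
$$\mathbb Eg_i^2\lesssim\Delta^{-2},\qquad\mathbb E\sum_{l\in F}g_l^2\lesssim m\Delta^{-2}.$$
These two bounds hold also without the restriction to $|\zeta|<1$. The derivative of an eigenvalue is $Dp_k=2\operatorname{Re}\langle e_k|u\rangle\langle y|e_k\rangle$. Thus $|Dp_l|\le2|\zeta_l||\langle y|e_l\rangle|$ for $l\in F$. Since $y\perp u$, also $|Dp_i|\le2|\zeta||y|$. By Cauchy–Schwarz,
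$$S_2^2\le8|x|^2\Big(g_i^2|\zeta|^2+\sum_{l\in F}g_l^2|\zeta_l|^2\Big).$$
Insert (9) and take Gaussian moments given $p$. The result is
$$\mathbb ES_2^2\lesssim\frac{m^2}{\beta^2\Delta^2}\le\frac m{\kappa^2}. \tag{12}$$

**Step 5: conclusion.** The eigenvalue $p_i$ is at least $d\Delta$ above the other eigenvalues of $H$, so $\partial_y^2p_i\le2|y|^2/(d\Delta)$. By (10) and the definition of $W$, $\partial_y^2U\le3\beta|x|^2/(d\Delta)$. By (9) this has expectation at most $9m$.

Now $D^2U=\partial_y^2U+DU$, and $\mathbb ES=0$ gives $\mathbb E\,DU=\mathbb Er+\mathbb ES_2$. Applying (11) with $h=S_1$,
$$
\mathbb ES^2=\mathbb ED^2U+\mathbb E[S_2S]\le11m+\mathbb ES_2+\mathbb E[S_2S].
$$
The left side is finite because $S_1$ is bounded. So (12) implies $\mathbb ES^2\lesssim m$.

On the other hand, (9), (10) and (12) give, for large $\kappa$,
$$
\beta\,\mathbb EDp_i=\mathbb Er+\mathbb ES_2+\mathbb ED\log L\ \ge\ m-\frac{C\sqrt m}\kappa-C\Big(dN\cdot\frac{d\Delta m}\beta\Big)^{1/2}\ \ge\ \frac m2.
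$$
The estimate $\hat p_i$ is fixed by the conditioning, so (11) gives $\mathbb E[(\hat p_i-p_i)S]=\mathbb EDp_i\ge m/(2\beta)$. Cauchy–Schwarz now yields (8). $\Box$

*Proof of Theorem 2(i).* Take $p=p^\circ$ and a Haar eigenbasis. Let $L$ be the likelihood of the first $N_1$ copies. Put $s^2=|p|^2-1/d\asymp d^3\Delta^2$ and $\hat\rho=\sum_kp_k\Psi_k$, and define
$$h=\tfrac12\|\rho-\hat\rho\|_2^2=\sum_k(p_k-1/d)(p_k-q_k)\le s\,|p-q|.$$

Let $(G_a)$ be an orthonormal basis of the Hermitian matrices, and let $D_a$ differentiate along $\rho\mapsto e^{itG_a}\rho e^{-itG_a}$. Since $\sum_aD_a^2\rho=-2d(\rho-1/d)$, one has $\sum_aD_a^2h=2d(s^2-h)$.

For every matrix $X$, $\|[\rho,X]\|_2\le3d\Delta\|X\|_2$. Together with (1) this gives
$$
\sum_a(D_ah)^2=\|[\rho,\hat\rho-\rho]\|_2^2\le2(3d\Delta)^2h,\qquad\sum_a\mathbb E(D_a\log L)^2\le4d^2N_1(3d\Delta)^2.
$$
Integration by parts against the Haar measure yields
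$$
2d(s^2-\mathbb Eh)=-\sum_a\mathbb E[D_ah\,D_a\log L]\le18d^3\Delta^2\sqrt{2N_1\mathbb Eh}.
$$
Hence $\mathbb Eh\gtrsim\min\{s^2,d^2/N_1\}$. Finally, use $\mathbb E|p-q|^2\ge(\mathbb Eh)^2/s^2$ and $|q|\le|p|$ in (7). $\Box$

## 7. Estimation of Schmidt coefficients

The squared Schmidt coefficients of a bipartite pure state are the eigenvalues of its reduced state. Ballester concluded that one party, measuring copy by copy, can estimate them optimally as $N\to\infty$. For reduced states in $\mathcal S$, Theorem 1 and Proposition 3 show that this begins at $N\asymp1/\Delta^2$, whereas the same party measuring collectively needs only $N\gg1/(d\Delta^2)$. The lower bound concerns the whole vector of coefficients, and it does not cover strategies that measure both halves of each copy.

## 8. Conclusions

For states of large dimension with $\|\rho\|\le2/d$ and gaps at least $\Delta\le1/(4d^2)$, LOCC starts to attain the QCRB uniformly at $N\asymp1/\Delta^2$. Three stages suffice, and neither further rounds nor general separable measurements lower the threshold. Reporting frequencies in an estimated basis raises it by a factor $d$. Throughout $1/(d\Delta^2)\ll N\ll1/\Delta^2$, collective measurements are already optimal and are better than all separable ones by an unbounded factor.

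The exact order of the separable MSE inside that range is not determined here. It also remains open whether two stages can reach the same threshold as three.

## Appendix A. Proof of Lemma 4

Assume $\eta_0\le1$, so that $n\ge d^4$. The following standard consequence of Bernstein's inequality and a union bound over $1/4$-nets will be used. Let $Z$ be a sum of independent centred matrices with at most $k$ rows and columns, each of norm at most $b$. If $\mathbb E|\langle x|Z|y\rangle|^2\le a^2$ for all unit vectors $x,y$, then for $r\ge0$
$$\|Z\|\lesssim a\sqrt{k+r}+b(k+r)\quad\text{with probability at least }1-e^{-r}. \tag{13}$$

By (4) and (13), for $s\ge1$,
$$\Pr\big[\|\sigma_0-\rho\|>Cs\sqrt{d\eta}\,\Delta\big]\le e^{-sd}. \tag{14}$$
The same holds for $\sigma$, whatever $\varphi$ is. In A.1–A.4, fix $j$ and condition on a first stage with $\|\sigma_0-\rho\|\le\sqrt d\Delta$.

### A.1. Variances in the true eigenbasis

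Define $T$ by $Te_j=e_j$ and $Te_l=\Delta^{-1}|p_l-p_j|\,e_l$ for $l\ne j$. Put
$$\bar v(t)=d^{-1/2}+(t/d)^{2/3},\qquad V=\bar v(T),\qquad|x|_V^2=\langle x|V|x\rangle.$$
The $l$-th eigenvalue of $T$ is at least $\max\{1,|l-j|\}$, and $\bar v(t)/t$ is decreasing. Therefore
$$V\ge d^{-1/2},\qquad\|VT^{-1}\|\le\|VT^{-1}\|_2\lesssim d^{-1/2}. \tag{15}$$

Let $\rho_\varphi=\sum_lp_l|\varphi_l\rangle\langle\varphi_l|$ and $T_\varphi=\sum_l|l-j|\,|\varphi_l\rangle\langle\varphi_l|$. Weyl's inequality gives $\|\rho_\varphi-\rho\|\le2\sqrt d\Delta$, so
$$T_\varphi^2\le\Delta^{-2}(\rho_\varphi-p_j)^2\le2T^2+8d.$$
The function $f$ is operator monotone, because $t^{-1}$ and $t^{-1/3}$ are operator decreasing. Also $f(at)\le af(t)$ for $a\ge1$. Hence $v(T_\varphi)\le9v(T)\le18V$. Since $v(l-m)\le4v(l-j)+4v(m-j)$, it follows that for all vectors $x,y$
$$
\mathbb E|\langle x|Y|y\rangle|^2\lesssim\big|\,|y\rangle\langle x|\,\big|_v^2\lesssim|x|_V^2|y|^2+|x|^2|y|_V^2. \tag{16}
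$$

### A.2. The relative perturbation is small

Put
$$A=\Delta^{-1}T^{-1/2}(\sigma'-\rho)T^{-1/2}=\sum_tZ_t,$$
where $Z_t$ comes from $\alpha_t(Y'_t-\rho)$. Weighting the perturbation by distances between eigenvalues follows relative perturbation theory (Jirak and Wahl 2023). The claim is that for $s\ge1$
$$\Pr[\|A\|>Cs\sqrt\eta]\lesssim e^{-s\sqrt d/2}. \tag{17}$$

For $k=1,2,4,\dots\le d$, group together the $e_l$ with $k\le\max\{1,|l-j|\}<2k$. This group has at most $3k$ members. By (5) and (16), a block of $\Delta A$ between groups $k\le k'$ satisfies the hypotheses of (13) with
$$a^2\lesssim\frac{\bar v(k')}{nkk'},\qquad b\lesssim\frac d{n\sqrt{kk'}}.$$
Take $r=s\sqrt d$ and add the norms of the $O(\log^2d)$ blocks, using $\sum_kk^{-1/2}\lesssim1$. Outside an event of probability $\lesssim e^{-s\sqrt d/2}$,
$$
\Delta\|A\|\lesssim\sum_{k'}\Big[\sqrt{\frac{\bar v(k')(1+r/k')}n}+\frac{d(k'+r)}{n\sqrt{k'}}\Big]\lesssim\frac s{\sqrt n}.
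$$
The last step uses the dyadic sums $\sum\sqrt{\bar v(k')}\lesssim1$ and $\sum\sqrt{\bar v(k')/k'}\lesssim d^{-1/4}$, and $n\ge d^3$. This proves (17).

The proof also applies if one summand is omitted, or if the weights are $1/n$. Integrating (17) gives
$$(\mathbb E\|A\|^k)^{1/k}\lesssim\sqrt\eta\,(1+k/\sqrt d)\qquad(k\ge1). \tag{18}$$

### A.3. The eigenvector as a holomorphic function

Write $e=e_j$ and $J=\operatorname{sign}(\rho-p_j)$, with $Je=0$. Then $\rho-p_j=\Delta T^{1/2}JT^{1/2}$. For $\xi\perp e$, the vector $y=T^{-1/2}(e+\xi)$ is an eigenvector of $\sigma'$ with eigenvalue $p_j+\Delta\varepsilon$ exactly when
$$\varepsilon=\langle e|A|e+\xi\rangle,\qquad\xi=-JA(e+\xi)+\langle e|A|e+\xi\rangle JT^{-1}\xi. \tag{19}$$

For any complex matrix with $\|A\|<1/10$, the right side of the second equation maps the ball $|\xi|\le1/2$ into itself, with Lipschitz constant at most $3\|A\|$. Its fixed point $\xi(A)$ is a uniform limit of polynomials in the entries of $A$, and so is holomorphic. It satisfies
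$$|\xi|\le\tfrac94\|A\|<\tfrac14,\qquad|\varepsilon|<\tfrac18.$$

Differentiating (19) shows that the derivative of $\xi$ in the direction $Z$ is $M_AZ(e+\xi(A))$, for an operator $M_A$ with $\|M_A\|\lesssim1$. By Cauchy's estimates, the first two derivatives of $\xi$ are bounded by absolute constants on $\|A\|\le1/20$. The homogeneous Taylor terms satisfy $|\xi_k(A)|\le(10\|A\|)^k$.

Let $\chi$ equal $1$ on $[0,1/40]$, vanish on $[1/20,\infty)$, and be linear in between. Put $\tilde\xi(A)=\chi(\|A\|)\xi(A)$, extended by zero. This function is Lipschitz in the operator norm, with an absolute constant.

### A.4. Its second moment

The key estimate is
$$\|\Gamma\|_2\lesssim\eta/\sqrt d,\qquad\text{where }\ \Gamma=\mathbb E\,|\tilde\xi(A)\rangle\langle\tilde\xi(A)|. \tag{20}$$

*The mean.* A joint cumulant of order $k$ of the entries of $A$, without complex conjugates, is $\sum_t\alpha_t^k$ times a cumulant of one centred outcome. By (5) these all vanish for $1\le k\le n$. So do the corresponding moments, and hence $\mathbb E\xi_k(A)=0$ for $1\le k\le n$.

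Let $k_0=\lceil\sqrt d\rceil$. Treating $\|A\|\le1/40$ and $\|A\|>1/40$ separately gives, for every $A$,
$$\Big|\tilde\xi(A)-\sum_{1\le k<k_0}\xi_k(A)\Big|\le(80\|A\|)^{k_0}.$$
By (18), $|\mathbb E\tilde\xi|^2\le(C\eta)^{k_0}\lesssim\eta/\sqrt d$ when $\eta_0$ is small.

*The covariance.* Let $A_t=A-Z_t$, which is independent of $Z_t$, and put $\delta_t=\tilde\xi(A)-\tilde\xi(A_t)$. The Efron–Stein inequality, applied to every linear functional of $\tilde\xi$, gives
$$\operatorname{Cov}\tilde\xi\le\sum_t\mathbb E|\delta_t\rangle\langle\delta_t|.$$
By (4), (5), (15) and (16),
$$\|Z_t\|\lesssim\frac d{n\Delta}\le\frac\eta d,\qquad\sum_t\mathbb E\|Z_t\|_2^2\lesssim\eta\operatorname{tr}(VT^{-1})\operatorname{tr}T^{-1}\lesssim\eta d.$$

Put $\gamma_t=M_{A_t}Z_t(e+\xi(A_t))$ if $\|A_t\|\le1/50$, and $\gamma_t=0$ otherwise. Then $|\delta_t-\gamma_t|\lesssim\|Z_t\|^2$ in the first case, and $|\delta_t|\lesssim\|Z_t\|$ in the second. Independence and (17) give
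$$\sum_t\mathbb E|\delta_t-\gamma_t|^2\lesssim\eta d\,\big(\eta^2/d^2+e^{-\sqrt d/2}\big)\lesssim\eta/\sqrt d.$$

In the first case, $y=T^{-1/2}(e+\xi(A_t))$ has $|y|\lesssim1$ and $|y|_V^2\lesssim d^{-1/2}$. So (15) and (16) imply
$$\mathbb E\big[\,|\gamma_t\rangle\langle\gamma_t|\ \big|\ A_t\big]\le\frac{C\eta}n\,M_{A_t}VT^{-1}M_{A_t}^\dagger.$$
The right side has Hilbert–Schmidt norm $\lesssim\eta/(n\sqrt d)$. This norm is monotone on positive operators, and
$$|\delta_t\rangle\langle\delta_t|\le2|\gamma_t\rangle\langle\gamma_t|+2|\delta_t-\gamma_t\rangle\langle\delta_t-\gamma_t|.$$
Summing over $t$ and adding the contribution of the mean proves (20).

### A.5. Conclusion

Let $\mathcal G$ be the event that $\|\sigma_0-\rho\|\le\sqrt d\Delta$ and that $\|A\|\le1/40$ for every $j$, for both $\sigma'$ and $\sigma''$. By (14) and (17), $\Pr[\mathcal G^c]\lesssim d\,e^{-c\sqrt{d/\eta}}$. By Cauchy–Schwarz and (14), the third quantity in (i) is at most
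$$Cd^2\Delta^2\Pr[\mathcal G^c]^{1/2}\lesssim\Delta^2\eta^2=\eta/n.$$

On $\mathcal G$, A.3 supplies an eigenvalue within $\Delta/8$ of each $p_j$. These are all the eigenvalues, and they are correctly ordered. Up to scalars, therefore, $y_j'=e+x'$ and $y_j''=e+x''$, where $x'=T^{-1/2}\tilde\xi'$ and $x''=T^{-1/2}\tilde\xi''$. Given the first stage, $\tilde\xi'$ and $\tilde\xi''$ are independent copies of $\tilde\xi(A)$. On $\mathcal G$ one has $|\langle y_j''|y_j'\rangle|\ge15/16$ and
$$
B_j-\Pi_j=\frac{|x'\rangle\langle e|+|e\rangle\langle x''|+|x'\rangle\langle x''|-\langle x''|x'\rangle\Pi_j}{\langle y_j''|y_j'\rangle},\qquad
\operatorname{tr}\rho B_j-p_j=\frac{\Delta\langle\tilde\xi''|J|\tilde\xi'\rangle}{\langle y_j''|y_j'\rangle}.
$$
By (15) and (16), $|B_j-\Pi_j|_v^2\lesssim|x'|_V^2+|x''|_V^2$. Hence, conditionally on the first stage, (15) and (20) give
$$
\mathbb E[|B_j-\Pi_j|_v^2;\mathcal G]\lesssim\operatorname{tr}(VT^{-1}\Gamma)\lesssim\frac\eta d,
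$$
$$
\mathbb E[|\operatorname{tr}\rho B_j-p_j|^2;\mathcal G]\lesssim\Delta^2\operatorname{tr}(\Gamma J\Gamma J)\lesssim\frac\eta{nd}.
$$
Summing over $j$ proves (i).

For (ii), define $A$ and the good event with $\sigma$ in place of $\sigma'$. On that event $\psi_j$ is proportional to $y$, so
$$|q_j-p_j|=\frac{\Delta|\langle\xi|J|\xi\rangle|}{|y|^2}\lesssim\Delta\|A\|^2.$$
By (18) the good event contributes $\lesssim d\Delta^2\eta^2=d\eta/n$. On its complement use $|q_j-p_j|\le2\|\sigma-\rho\|$, (14) and Cauchy–Schwarz as above. $\Box$

## Appendix B. Proof of Proposition 3

*Upper bound.* The Keyl–Werner estimate is $\lambda/N$, where the Young diagram $\lambda$ has probability $f^\lambda s_\lambda(p)$. Here $f^\lambda$ counts standard tableaux and $s_\lambda(p)=\sum_hK_{\lambda h}p^h$ is the Schur polynomial. Couple $\lambda$ to a multinomial vector $h$ through the joint law $f^\lambda K_{\lambda h}p^h$, and put $\delta=\lambda-h$. The mean of $\delta$ was studied by O'Donnell and Wright (2017).

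Let $b_i=\sum_{k\ne i}p_k/(p_i-p_k)$. It will be shown that
$$\mathbb E|\delta|^2\le4|b|^2. \tag{21}$$
This suffices, since $\mathbb E|h-Np|^2=NQ(p)$ and (2) gives $|b|\le\pi\sqrt{2/d}/\Delta$. By continuity, assume $p_d>0$.

The sum of all transpositions acts on the block $\lambda$ as $\frac12\sum_i\lambda_i(\lambda_i-2i+1)$. Its mean in $\rho^{\otimes N}$ is $\binom N2|p|^2$. Hence
$$\mathbb E|\lambda|^2-\mathbb E|h|^2=2\,\mathbb E\sum_i(i-1)\lambda_i.$$

Put $x_i=\log p_i$, $\ell_i=\lambda_i+d-i$ and $\Omega(x)=e^{-x\cdot\ell}\det(e^{x_i\ell_k})$. Differentiating the logarithm of $s_\lambda=\det(p_i^{\ell_k})/\prod_{i<k}(p_i-p_k)$ with respect to $x_i$ gives
$$\mathbb E[\delta_i\mid\lambda]=(i-1)+b_i-\partial_i\log\Omega.$$
The number $\Omega(x)$ is the probability that Brownian motion with drift $\ell$, started at $x$, never leaves the cone $\{x_1>\dots>x_d\}$ (Biane, Bougerol and O'Connell 2005). Since $\lambda$ lies in the closure of this convex cone, $\Omega(x+t\lambda)$ is nondecreasing in $t\ge0$. Thus $\lambda\cdot\nabla\log\Omega\ge0$, and
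$$
\mathbb E|\delta|^2=2\,\mathbb E\,\lambda\cdot\delta-\mathbb E|\lambda|^2+\mathbb E|h|^2\le2\,b\cdot\mathbb E\lambda=2\,b\cdot\mathbb E\delta.
$$
The last step uses $b\cdot p=0$. Cauchy–Schwarz gives (21).

*Lower bound.* Fix the eigenbasis. Let $z_1,\dots,z_d$ be independent with density $\omega$, and put $p_k=p_k^\circ+z_k-\frac1d\sum_lz_l$. This state lies in $\mathcal S$, and $p_l^\circ/p_l\le1+1/d$.

For each $k$, move $z$ in the direction with components $\delta_{kl}-p_l^\circ$, where $\delta_{kl}$ is the Kronecker symbol. The derivative of $p_k$ is $1-p_k^\circ$, and the Fisher information of the prior is at most $2\pi^2/\Delta^2$. The Fisher information of any measurement is at most the quantum Fisher information (Braunstein and Caves 1994), which is at most $N(1+1/d)/p_k^\circ$. The van Trees inequality gives
$$\mathbb E(\hat p_k-p_k)^2\ge\frac{p_k^\circ}N\cdot\frac{(1-2/d)^2}{1+1/d+4\pi^2/(d\nu)}.$$
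Summing over $k$ finishes the proof. $\Box$
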